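\documentclass[aps,physrev,onecolumn,notitlepage]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\dvg}{\mathrm{div}}
\newcommand{\chn}{\mathrm{chn}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short proof of the dynamic mean-field equation for Gaussian random\\
neural networks with second-order synaptic motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Yang and Choi used a path integral to obtain a single-site equation for firing-rate networks with chain, reciprocal, convergent, and divergent motifs. We give a short, self-contained proof that this equation has a unique solution and describes the large-$N$ network on every finite time interval. As in their derivation, the couplings are jointly Gaussian, the reciprocal correlation may be of order one, and the three-neuron correlations are of order $1/N$, with any admissible signs. We assume that the activation function has a bounded Lipschitz derivative, and that initial conditions and external inputs are i.i.d., square integrable, and independent of the couplings. The proof rewrites the single-site equation as the network equation itself, with the connectivity matrix replaced by a bounded operator. From $N$ independent effective neurons we then build a matrix that has exactly the required Gaussian law and acts asymptotically as this operator. Gronwall's inequality finishes the argument. No time discretization, cavity expansion, or inversion of a correlation kernel is needed.
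\end{abstract}

\maketitle

\section{Introduction}

Synapses that share a neuron are not statistically independent, and small connectivity patterns occur in cortex at rates far from chance \cite{Song}. The simplest patterns have two edges: the chain, reciprocal, convergent, and divergent motifs. Dynamic mean-field theory (DMFT) connects such statistics to activity by replacing the network with one neuron in a self-consistent random environment.

For firing-rate networks, DMFT was developed for independent couplings \cite{SCS} and later for reciprocal correlations \cite{Marti}. Yang and Choi \cite{YC} included all four motifs. Their central result is a single-site equation in which reciprocal motifs feed back the past of the neuron, chain motifs feed back the past of the population mean, and convergent motifs add to the noise. Castedo et al.\ \cite{Castedo} had found the same structure in the Lotka--Volterra model, and Sherf et al.\ \cite{Sherf} have since treated higher-order motifs. These derivations use formal saddle-point or cavity calculations.

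Rigorous results are available for related ensembles. The large-deviation method applies to dynamics with thermal noise \cite{BAG}. A widely used alternative discretizes time, applies a state-evolution theorem for approximate message passing, and then removes the discretization from both the network and the mean-field equations \cite{CCM,Fan}. State evolution is known for matrices with reciprocal correlations \cite{GHN}. Other proofs use iterated Gaussian conditioning \cite{Gerbelot}, a rigorous cavity method \cite{Dandi}, or interpolation \cite{Bosch}. The closest to ours, and the most direct that we know, is the coupling of Reeves \cite{Reeves}. It orthonormalizes the successive outputs of the mean-field process and compares that process with the true one through a stability estimate. It is formulated in discrete time, and its bounds depend on the smallest eigenvalue of the temporal covariance matrix, which degenerates as a time grid is refined.

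Here we prove the equation of Yang and Choi on finite time intervals, for their Gaussian ensemble and motif scaling, assuming an activation function with bounded Lipschitz derivative and i.i.d.\ initial data. The simplification comes from orthonormalizing a fixed basis of single-neuron observables instead of the trajectory. The random-matrix part of the proof then contains no time variable, activation function, or response function. It reduces to one characteristic function, a standard norm bound, and the law of large numbers. The three-neuron motifs need no separate argument, because they only change the coefficients attached to the first basis vector. Both memory terms follow from a single Gaussian integration by parts.

Several ingredients are borrowed. Revealing a Gaussian matrix along adaptively chosen directions is the idea of Bolthausen \cite{Bolthausen}; see also Refs.~\onlinecite{Lu,Reeves}. The splitting of its action into a Gaussian part and an integration-by-parts correction is the basic rule of tensor programs \cite{TP}, and resembles the creation and annihilation operators of free probability \cite{VDN}. Hilbert-space methods were used to solve state-evolution equations in Ref.~\onlinecite{CCPV}. Comparison with independent copies of the limit process is classical \cite{Sznitman}, and Ref.~\onlinecite{YC} already obtains the chain term from Stein's lemma when there is no self-interaction. We do not rely on any theorem from these works.

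\section{Network model}

\subsection{Dynamics and connectivity}\label{sec:Model}

Fix a horizon $T<\infty$. We write the network dynamics in integrated form,
\begin{equation}\label{eq:Network}
x_i(t)=\xi_i(t)+\int_0^t\Big[-x_i(s)+\sum_{j=1}^N J_{ij}\phi(x_j(s))\Big]\diff s,
\qquad 0\le t\le T.
\end{equation}
The $\xi_i$ are independent copies of a continuous process $\xi$ with $\av{\|\xi\|_\infty^2}<\infty$, and are independent of $J$. Here $\av{\cdot}$ is the expectation and $\|\cdot\|_\infty$ is the supremum norm on $[0,T]$. A constant path $\xi_i(t)=x_i(0)$ gives the autonomous network. Adding a Brownian motion and a deterministic drift gives the white noise and source of Appendix~A of Ref.~\onlinecite{YC}. We assume that $|\phi'|\le L$ and that $\phi'$ is Lipschitz. This includes both activation functions used there, $\tanh$ and $(1+\tanh)/2$.

The off-diagonal couplings are jointly Gaussian, with mean $J_0/N$ and covariance
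\begin{equation}\label{eq:Cov}
\Cov(J_{ij},J_{kl})=\frac{g^2}{N}\Big[A\,\delta_{ik}\delta_{jl}+B\,\delta_{il}\delta_{jk}
+\tau^\con\delta_{ik}+\tau^\dvg\delta_{jl}+\tau^\chn(\delta_{il}+\delta_{jk})\Big],
\end{equation}
where $A=1-\tau^\con-\tau^\dvg$ and $B=\tau^\rec-2\tau^\chn$. Thus each coupling has variance $g^2/N$, and the four $\tau$'s are the correlation coefficients of the four motifs. Any values for which such a Gaussian family exists are allowed, including negative $\tau^\con$ and $\tau^\dvg$. The motif scaling is the assumption that the five numbers
\begin{equation}\label{eq:Scaling}
\alpha=g^2A,\quad \beta=g^2B,\quad
\kappa^\chn=g^2N\tau^\chn,\quad \kappa^\con=g^2N\tau^\con,\quad \kappa^\dvg=g^2N\tau^\dvg
\end{equation}
have finite limits as $N\to\infty$. Sequences that are only bounded are covered along subsequences. Throughout, coefficients take their finite-$N$ values in formulas for $N\times N$ matrices, and their limiting values in single-site formulas.

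Of the self-couplings we require only that $\max_i|J_{ii}|\to0$ in probability. This holds if they are zero, or Gaussian with mean and variance $\calO(1/N)$. Appendix~\ref{app:Diagonal} shows that the choice does not matter. Until then we let the diagonal entries be part of the Gaussian family, with mean $J_0/N$ and with Eq.~\eqref{eq:Cov} valid for all indices.

\subsection{Block structure of the connectivity covariance}\label{sec:Blocks}

Let $\bm q_1=N^{-1/2}(1,\dots,1)^\top$, and let $|\cdot|$ be the Euclidean norm. By Eq.~\eqref{eq:Cov}, for a fixed real matrix $M$ the variance of $\tr(M^\top J)$ is $V(M)/N$, where
\begin{equation}\label{eq:V}
V(M)=\alpha\tr(M^\top M)+\beta\tr(M^2)+\kappa^\con|M\bm q_1|^2+\kappa^\dvg|M^\top\bm q_1|^2
+2\kappa^\chn\bm q_1^\top M^2\bm q_1 .
\end{equation}
Complete $\bm q_1$ to \emph{any} orthonormal basis $\bm q_1,\dots,\bm q_N$, and put $\hat M_{lk}=\bm q_l^\top M\bm q_k$. Expanding each term gives
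\begin{equation}\label{eq:Blocks}
V(M)=\sum_{l>k}\begin{pmatrix}\hat M_{lk}&\hat M_{kl}\end{pmatrix}\Sigma_k
\begin{pmatrix}\hat M_{lk}\\ \hat M_{kl}\end{pmatrix}+\sum_k\sigma_k\hat M_{kk}^2,
\qquad
\Sigma_k=\begin{pmatrix}\alpha&\beta\\ \beta&\alpha\end{pmatrix}
+\delta_{k1}\begin{pmatrix}\kappa^\con&\kappa^\chn\\ \kappa^\chn&\kappa^\dvg\end{pmatrix},
\end{equation}
with $\sigma_k=\alpha+\beta+\delta_{k1}(\kappa^\con+\kappa^\dvg+2\kappa^\chn)$. The $\kappa$'s appear only at $k=1$.

Take $N\ge3$. Since $V\ge0$, every block is positive semidefinite and has a Cholesky factorization,
\begin{equation}\label{eq:Cholesky}
\Sigma_k=\begin{pmatrix}a_k^2&a_kb_k\\ a_kb_k&b_k^2+c_k^2\end{pmatrix},\qquad \sigma_k=d_k^2 .
\end{equation}
There are only eight coefficients, four for $k=1$ and four shared by all $k\ge2$, and they are bounded in $N$. It suffices to prove convergence along a further subsequence of any given subsequence, so we may assume that all eight converge.

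\section{Dynamic mean-field theory}

\subsection{The single-site equation}

In the notation of Eq.~\eqref{eq:Scaling}, the DMFT equation of Ref.~\onlinecite{YC}, started at time zero, is
\begin{subequations}\label{eq:DMFT}
\begin{align}
x(t)&=\xi(t)+\int_0^t[-x(s)+I(s)]\,\diff s,\\
I(t)&=J_0\,m(t)+\int_0^t\chi(t,s)\big[\beta\,\phi(x(s))+\kappa^\chn m(s)\big]\diff s+\eta(t).
\label{eq:Input}
\end{align}
\end{subequations}
The noise $\eta$ is a centered Gaussian process, independent of $\xi$, with
\begin{equation}\label{eq:Noise}
\av{\eta(t)\eta(s)}=\alpha\,C(t,s)+\kappa^\con m(t)m(s).
\end{equation}
A \emph{solution} is a triple of continuous functions $(m,C,\chi)$ for which the resulting process satisfies
\begin{equation}\label{eq:Closure}
m(t)=\av{\phi(x(t))},\qquad C(t,s)=\av{\phi(x(t))\phi(x(s))},\qquad
\chi(t,s)=\av{\phi'(x(t))\rho(t,s)}.
\end{equation}
Here $\chi$ is defined for $s\le t$, and $\rho(t,s)=\delta x(t)/\delta\eta(s)$ is the response along one realization. It solves the linearization of Eq.~\eqref{eq:DMFT},
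\begin{equation}\label{eq:Response}
\rho(t,s)=e^{-(t-s)}+\beta\int_s^t e^{-(t-v)}\int_s^v\chi(v,u)\phi'(x(u))\rho(u,s)\,\diff u\,\diff v .
\end{equation}
We always take jointly measurable versions of mean-square continuous processes, so $\eta$ has square-integrable paths. For given $m$ and $\chi$, Eqs.~\eqref{eq:DMFT} and \eqref{eq:Response} are Lipschitz Volterra equations, solved uniquely on each path by successive approximation. If $\eta$ is replaced by $\eta+\epsilon\psi$ with $\psi$ continuous, then $x(t)$ is continuously differentiable in $\epsilon$, with derivative $\int_0^t\rho(t,s)\psi(s)\,\diff s$.

\begin{theorem}
Under the assumptions of Sec.~\ref{sec:Model}, Eqs.~\eqref{eq:DMFT}--\eqref{eq:Response} have exactly one solution on $[0,T]$. Let $x$ be the corresponding process. For every $F:C[0,T]\to\mathbb R$ satisfying $|F(u)-F(v)|\le K(1+\|u\|_\infty+\|v\|_\infty)\|u-v\|_\infty$ for some constant $K$,
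\begin{equation}\label{eq:Limit}
\frac1N\sum_{i=1}^N F(x_i)\longrightarrow\av{F(x)}\qquad\text{in probability as }N\to\infty .
\end{equation}
\end{theorem}

In particular, the population mean and autocorrelation of the firing rates converge to $m$ and $C$. Taking expectations of products of the averages in Eq.~\eqref{eq:Limit}, with bounded Lipschitz test functions, shows that any fixed number of randomly chosen neurons converge in law to independent copies of $x$.

\subsection{Connectivity as an operator}\label{sec:Operator}

Describe one effective neuron by $\omega=(\xi,z_1,z_2,\dots)$, where the $z_k$ are independent standard Gaussian variables, independent of $\xi$. Let $\calH$ be the Hilbert space of square-integrable functions of $\omega$, with norm $\|f\|=\av{f^2}^{1/2}$. Choose an orthonormal basis of $\calH$ such that
\begin{equation}\label{eq:Basis}
e_1=1,\qquad e_k\text{ depends only on }(\xi,z_1,\dots,z_{k-1}).
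\end{equation}
To see that one exists, let $\calH_k$ be the subspace of functions of $(\xi,z_1,\dots,z_{k-1})$. The union of these spaces is dense in the separable space $\calH$. List a countable dense subset of the union as $u_2,u_3,\dots$, inserting zeros so that $u_k\in\calH_k$. For $k\ge2$ the space $\calH_k$ is infinite dimensional, so it contains a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ with $u_k\in\operatorname{span}(e_1,\dots,e_k)$.

Define
\begin{equation}\label{eq:Operator}
Gf=\sum_k a_k\av{e_kf}\,z_k,\qquad Rf=\sum_k b_k\av{z_kf}\,e_k,\qquad
\calJ f=J_0\av f+Gf+Rf .
\end{equation}
These operators are bounded on $\calH$, because $(e_k)$ and $(z_k)$ are both orthonormal. The variables $Gf$ are jointly Gaussian, centered, and independent of $\xi$. Since $a_k^2=\alpha+\kappa^\con\delta_{k1}$, Parseval's identity gives
\begin{equation}\label{eq:GCov}
\av{Gf\;G\tilde f}=\alpha\av{f\tilde f}+\kappa^\con\av f\av{\tilde f},
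\end{equation}
which is the form of Eq.~\eqref{eq:Noise}. So $G$ supplies the noise. The first lemma, proved in Appendix~\ref{app:SingleSite}, says that $R$ supplies the memory terms.

\begin{lemma}\label{lem:SingleSite}
The DMFT equations have exactly one solution. Its process can be realized as a function of $\omega$, with $\av{\|x\|_\infty^2}<\infty$, in such a way that $I(t)=\calJ\phi(x(t))$ in $\calH$ for every $t$.
\end{lemma}

Next take independent copies $\omega_1,\dots,\omega_N$ of $\omega$, whose first components are $\xi_1,\dots,\xi_N$. Sampling turns $f\in\calH$ into the random vector
\begin{equation}
Sf=N^{-1/2}\big(f(\omega_1),\dots,f(\omega_N)\big)^\top .
\end{equation}
We have $\av{|Sf|^2}=\|f\|^2$, and $Sf\cdot S\tilde f\to\av{f\tilde f}$ in probability by the law of large numbers. The second lemma, proved in Appendix~\ref{app:Generation}, makes no reference to the dynamics.

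\begin{lemma}\label{lem:Matrix}
There is a matrix $J$, built from $\omega_1,\dots,\omega_N$, that is independent of $(\xi_i)$ and is Gaussian with mean $J_0/N$ and covariance \eqref{eq:Cov} for all indices, with the following properties. For a constant $K_J$, the event $\calE=\{\|J\|_{\mathrm{op}}\le K_J\}$ has probability tending to one. For every $f\in\calH$,
\begin{equation}\label{eq:Intertwine}
p_N(f):=\big\langle \mathbf 1_\calE\,|JSf-S\calJ f|\big\rangle\longrightarrow0,
\qquad p_N(f)\le(K_J+\|\calJ\|_{\mathrm{op}})\|f\| .
\end{equation}
\end{lemma}

\subsection{Convergence of the network dynamics}\label{sec:Convergence}

\begin{proof}[Proof of the theorem]
Lemma~\ref{lem:SingleSite} gives existence and uniqueness. For convergence, suppose that paths $\bar x_i$ satisfy Eq.~\eqref{eq:Network} with an extra term $-\sqrt N r_i(s)$ in the integrand. The vector $\bm\Delta=N^{-1/2}(\bm x-\bar{\bm x})$ starts at zero and obeys $|\dot{\bm\Delta}|\le(1+L\|J\|_{\mathrm{op}})|\bm\Delta|+|\bm r|$ almost everywhere. Minkowski's inequality, followed by Gronwall's inequality for $\int_0^t|\dot{\bm\Delta}|$, gives
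\begin{equation}\label{eq:Stability}
\Big(\frac1N\sum_i\|x_i-\bar x_i\|_\infty^2\Big)^{1/2}\le\int_0^T|\dot{\bm\Delta}|\,\diff t
\le e^{(1+L\|J\|_{\mathrm{op}})T}\int_0^T|\bm r|\,\diff t .
\end{equation}

The claim concerns only the law of the network, so we may use the matrix of Lemma~\ref{lem:Matrix}. Let $\bar x_i$ be the process of Lemma~\ref{lem:SingleSite} evaluated at $\omega_i$. These are independent copies of $x$, and their residual is
\[
\bm r(t)=JSf(t)-S\calJ f(t),\qquad f(t)=\phi(x(t)).
\]
By Eq.~\eqref{eq:Intertwine} and dominated convergence,
\[
\Big\langle\mathbf 1_\calE\int_0^T|\bm r|\,\diff t\Big\rangle=\int_0^Tp_N(f(t))\,\diff t\longrightarrow0 .
\]
Hence the left side of Eq.~\eqref{eq:Stability} tends to zero in probability. Since $N^{-1}\sum_i\|\bar x_i\|_\infty^2$ is bounded in probability, the Cauchy--Schwarz inequality gives $N^{-1}\sum_i|F(x_i)-F(\bar x_i)|\to0$ in probability. The law of large numbers for $F(\bar x_i)$ now yields Eq.~\eqref{eq:Limit}.
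\end{proof}

\section{Discussion}

The proof explains why the four motifs act differently. The noise covariance is determined by $a_k^2=\alpha+\kappa^\con\delta_{k1}$, and the memory by $a_kb_k=\beta+\kappa^\chn\delta_{k1}$. A convergent correlation is therefore extra variance along the constant observable, and a chain correlation is extra reciprocity along the same observable. The parameter $\kappa^\dvg$ enters only $c_1$ and $d_1$, which do not appear in $\calJ$.

Differentiability of $\phi$ is needed only to express $R$ through a response function. If $\phi$ is merely Lipschitz, as for a rectified linear unit, then $x(t)=\xi(t)+\int_0^t[-x+\calJ\phi(x)]\,\diff s$ is still a Lipschitz equation in $\calH$. It has a unique solution, and Sec.~\ref{sec:Convergence} proves convergence to that solution without change.

The theorem takes $N\to\infty$ at fixed $T$ and gives no rate, whereas Refs.~\onlinecite{Reeves,Bosch} obtain rates in their settings. In particular, it does not resolve the $\calO(1/N)$ parts of $A$ and $B$. We make no claim about non-Gaussian couplings, three-neuron correlations of order one, or the long-time analyses of phases and chaos in Ref.~\onlinecite{YC}.

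\appendix

\section{Solution of the DMFT equation}\label{app:SingleSite}

This appendix proves Lemma~\ref{lem:SingleSite} by one Picard iteration and one integration by parts.

\subsection{Existence and uniqueness}

Consider a pair $(f,\chi)$, where $f:[0,T]\to\calH$ is continuous and $\chi$ is a continuous real kernel. Set $m=\av f$ and $\eta=Gf$, solve Eqs.~\eqref{eq:DMFT} and \eqref{eq:Response}, and define the new pair
\[
\Gamma(f,\chi)=\big(\phi(x(t)),\ \av{\phi'(x(t))\rho(t,s)}\big).
\]
Gronwall's inequality gives, on each path,
\begin{equation}\label{eq:Apriori}
|\rho|\le K,\qquad
\sup_{u\le t}|x(u)|\le K\Big(1+\|\xi\|_\infty+\int_0^t(|m|+|\eta|)\,\diff s\Big),
\end{equation}
where $K$ is nonrandom and depends on the pair only through a bound on $|\chi|$. Thus $\av{\|x\|_\infty^2}<\infty$, and the new pair is continuous by dominated convergence. By Eq.~\eqref{eq:GCov}, a fixed point of $\Gamma$ gives a solution of the DMFT equations.

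We first find a bounded invariant set. Let $\lambda=|\beta|L^2T$ and suppose that $|\chi(t,s)|\le Le^{\lambda(t-s)}$. Inserting $|\rho(u,s)|\le e^{\lambda(u-s)}$ into the right side of Eq.~\eqref{eq:Response} bounds it by
\[
1+\int_s^t\lambda e^{\lambda(v-s)}\diff v=e^{\lambda(t-s)}.
\]
This bound therefore holds for all successive approximations to $\rho$ started from zero, and so for $\rho$. Hence $\Gamma$ preserves the bound on $\chi$. For such $\chi$, Eq.~\eqref{eq:Apriori} gives $\|\phi(x(t))\|\le K_0+K_0\int_0^t\|f(s)\|\,\diff s$ with a fixed $K_0$. So $\Gamma$ also preserves the bound $\|f(t)\|\le K_0e^{K_0t}$.

For any two pairs, put
\begin{align*}
\theta(t)&=\sup_{s\le u\le t}\big(\|f(u)-\tilde f(u)\|+|\chi(u,s)-\tilde\chi(u,s)|\big),\\
\varepsilon(t)&=\sup_{s\le u\le t}\big(\|x(u)-\tilde x(u)\|+\|\rho(u,s)-\tilde\rho(u,s)\|\big).
\end{align*}
Subtract the two copies of Eqs.~\eqref{eq:DMFT} and \eqref{eq:Response}, changing one factor at a time. In the terms $(\chi-\tilde\chi)\phi(x)$, the difference is nonrandom and $\|\phi(x)\|$ is bounded. In every other term, the factors multiplying the difference have nonrandom bounds. Since $G$ is bounded and $\phi,\phi'$ are Lipschitz, we obtain $\varepsilon(t)\le K\int_0^t(\theta+\varepsilon)\,\diff s$. The distance $\theta_\Gamma(t)$ between the images of the two pairs is at most a constant times $\varepsilon(t)$. Gronwall's inequality then gives
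\begin{equation}\label{eq:Contraction}
\theta_\Gamma(t)\le K\int_0^t\theta(s)\,\diff s,
\end{equation}
where $K$ depends on the pairs only through bounds on their sizes. Along any two bounded orbits, $n$ iterations thus multiply the distance $\theta(T)$ by at most $(KT)^n/n!$. The invariant set is complete in this distance, so $\Gamma$ has a fixed point, and every bounded orbit converges to it.

Now let $(m,C,\chi)$ be any solution. Its noise has a continuous covariance, so the Karhunen--Lo\`eve expansion realizes it as a series in the $z_k$. This produces a continuous path $f=\phi(x)$ in $\calH$ with mean $m$ and correlation $C$. For any path with this mean and correlation, $(\xi,Gf)$ has the law of $(\xi,\eta)$ by Eq.~\eqref{eq:GCov}. Self-consistency then says that $\Gamma(f,\chi)$ again has mean $m$, correlation $C$, and kernel $\chi$. The orbit is therefore bounded and carries the same triple at every step. It converges to the fixed point, so $(m,C,\chi)$ is the triple of the fixed point. This proves uniqueness.

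\subsection{The memory terms}

At the fixed point, $f(t)=\phi(x(t))$ and $\eta=Gf$. Fix $k$ and write
\[
\eta(s)=a_k\av{e_kf(s)}\,z_k+\eta^\perp(s),
\]
where $(\xi,\eta^\perp)$ is independent of $z_k$. Given $(\xi,\eta^\perp)$, the variable $\phi(x(t))$ is a continuously differentiable function of $z_k$, with bounded derivative $a_k\phi'(x(t))\int_0^t\rho(t,s)\av{e_kf(s)}\,\diff s$. Gaussian integration by parts gives
\[
\av{z_kf(t)}=a_k\int_0^t\chi(t,s)\av{e_kf(s)}\,\diff s .
\]
Multiply by $b_ke_k$ and sum over $k$. Since $a_kb_k=\beta+\kappa^\chn\delta_{k1}$ and $e_1=1$,
\begin{equation}
Rf(t)=\int_0^t\chi(t,s)\big[\beta f(s)+\kappa^\chn m(s)\big]\diff s .
\end{equation}
Comparison with Eq.~\eqref{eq:Input} shows that $I(t)=\calJ f(t)$. \qed

\section{Network generation}\label{app:Generation}

This appendix proves Lemma~\ref{lem:Matrix}. Apply the Gram--Schmidt procedure to $Se_1,\dots,Se_N$ to obtain an orthonormal basis $\bm q_1,\dots,\bm q_N$. Whenever $Se_k$ lies in the span of $\bm q_1,\dots,\bm q_{k-1}$, use in its place the first coordinate vector outside that span. The vector $\bm q_1=Se_1$ is the one in Sec.~\ref{sec:Blocks}. With $y_{lk}=\bm q_l\cdot Sz_k$, define
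\begin{equation}\label{eq:Construction}
J=J_0\,\bm q_1\bm q_1^\top+\sum_kd_ky_{kk}\,\bm q_k\bm q_k^\top
+\sum_{l>k}\Big[a_ky_{lk}\,\bm q_l\bm q_k^\top+(b_ky_{lk}+c_ky_{kl})\,\bm q_k\bm q_l^\top\Big].
\end{equation}

\subsection{The law of the matrix}

Let $\calF_k$ be generated by $\xi_1,\dots,\xi_N$ and $Sz_1,\dots,Sz_k$. By Eq.~\eqref{eq:Basis}, the vectors $\bm q_1,\dots,\bm q_k$ are $\calF_{k-1}$-measurable. So is the orthogonal projector $P_k=\sum_{l>k}\bm q_l\bm q_l^\top$ onto the complement of their span. The vector $Sz_k$ is independent of $\calF_{k-1}$ and has independent $\mathcal N(0,1/N)$ entries.

Put $W=J-J_0\bm q_1\bm q_1^\top$ and fix a real matrix $M$. Collecting the terms that contain $y_{1k},\dots,y_{Nk}$ gives $\tr(M^\top W)=\sum_k\bm h_k\cdot Sz_k$, where
\[
\bm h_k=\sum_{l>k}\big(a_k\hat M_{lk}+b_k\hat M_{kl}\big)\bm q_l
+d_k\hat M_{kk}\,\bm q_k+\sum_{l<k}c_l\hat M_{lk}\,\bm q_l .
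\]
The first sum equals $P_k(a_kM+b_kM^\top)\bm q_k$, so $\bm h_k$ is $\calF_{k-1}$-measurable. Moreover, by Eqs.~\eqref{eq:Blocks} and \eqref{eq:Cholesky},
\[
\sum_k|\bm h_k|^2=\sum_{l>k}\Big[\big(a_k\hat M_{lk}+b_k\hat M_{kl}\big)^2+c_k^2\hat M_{kl}^2\Big]
+\sum_kd_k^2\hat M_{kk}^2=V(M),
\]
which is not random. Integrating out $Sz_N,\dots,Sz_1$ in this order yields
\begin{equation}
1=\Big\langle\prod_{k=1}^N e^{\mathrm i\bm h_k\cdot Sz_k+|\bm h_k|^2/(2N)}\,\Big|\,\calF_0\Big\rangle
=e^{V(M)/(2N)}\big\langle e^{\mathrm i\tr(M^\top W)}\,\big|\,\calF_0\big\rangle .
\end{equation}
Thus $W$ is centered Gaussian with covariance \eqref{eq:Cov} and is independent of $(\xi_i)$.

The norm bound is the usual net argument. The unit sphere has a $1/4$-net of at most $9^N$ points, and $\|W\|_{\mathrm{op}}$ is at most twice the maximum of $|\bm u^\top W\bm v|$ over pairs of net points \cite{Vershynin}. By Eq.~\eqref{eq:V}, each of these Gaussian variables has variance at most $K/N$. Hence
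\[
\Pr(\|W\|_{\mathrm{op}}>2s)\le2\cdot81^Ne^{-Ns^2/(2K)},
\]
which tends to zero for a large fixed $s$. We take $K_J=|J_0|+2s$.

\subsection{Action on sampled observables}

In this paragraph the indices are fixed and limits are in probability. Since $Se_k\cdot Se_l\to\delta_{kl}$, induction through the Gram--Schmidt steps gives $|\bm q_k-Se_k|\to0$. Therefore $y_{lk}\to\av{e_lz_k}$, and this limit is zero for $l\le k$ by Eq.~\eqref{eq:Basis}. Equations~\eqref{eq:Construction} and \eqref{eq:Operator} give
\begin{align*}
J\bm q_k&=J_0\delta_{k1}\bm q_1+a_kSz_k+\sum_{l<k}b_ly_{kl}\,\bm q_l
+\Big[(d_k-a_k)y_{kk}\,\bm q_k+\sum_{l<k}(c_l-a_k)y_{lk}\,\bm q_l\Big],\\
S\calJ e_k&=J_0\delta_{k1}Se_1+a_kSz_k+\sum_{l<k}b_l\av{e_kz_l}\,Se_l ,
\end{align*}
where the first line uses $Sz_k=\sum_ly_{lk}\bm q_l$. The bracket tends to zero, and the other terms match one by one in the limit. It follows that $\mathbf 1_\calE|JSe_k-S\calJ e_k|\to0$.

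For every $f\in\calH$, the variable $\mathbf 1_\calE|JSf-S\calJ f|$ has $L^2$ norm at most $(K_J+\|\calJ\|_{\mathrm{op}})\|f\|$. This proves the bound in Eq.~\eqref{eq:Intertwine}. It also gives uniform integrability, so $p_N(e_k)\to0$ for each $k$. The $p_N$ are uniformly bounded seminorms that tend to zero on the dense span of the $e_k$. They therefore tend to zero on all of $\calH$. \qed

\section{Self-couplings}\label{app:Diagonal}

So far, Eq.~\eqref{eq:Cov} has been imposed on all entries, and the only property of the five parameters \eqref{eq:Scaling} that we used, besides $V\ge0$, is their convergence. Suppose now that it is imposed only off the diagonal, and that $\max_i|J_{ii}|\to0$ in probability.

The form $V$ is now known to be nonnegative only on matrices with zero diagonal. Choose $\bm q_2$ and $\bm q_3$ with entries $\sqrt{2/N}\cos(2\pi i/N)$ and $\sqrt{2/N}\sin(2\pi i/N)$. Every type of block in Eq.~\eqref{eq:Blocks} occurs with $k,l\le3$. So the minimum of $V$ subject to $\tr(M^\top M)=1$ is attained at some $M=\sum_{k,l\le3}\hat M_{lk}\bm q_l\bm q_k^\top$. This matrix has $|M_{ii}|\le\sum_{k\le3}(\bm q_k)_i^2=3/N$, so its diagonal has Frobenius norm at most $3/\sqrt N$. The blocks are bounded, so deleting the diagonal changes $V(M)$ by at most $\gamma_N=KN^{-1/2}$. The minimum is therefore at least $-\gamma_N$.

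Consequently there is a Gaussian matrix $J'$ with mean $J_0/N$ that obeys Eq.~\eqref{eq:Cov} for all indices, with $\alpha$ replaced by $\alpha+\gamma_N$. The theorem holds for $J'$, and its limiting parameters are unchanged. Let $Z$ be an independent matrix with i.i.d.\ $\mathcal N(0,1/N)$ entries. Off the diagonal, $J'$ has the same law as $J+\sqrt{\gamma_N}Z$. We may take them equal there and sample the diagonal of $J'$ from its conditional law, independently of $(\xi_i)$.

The norm of $Z$ is bounded in probability by the net argument. The diagonal entries of $J'$ have mean and variance $\calO(1/N)$, so their largest absolute value tends to zero in probability. Thus $\|J-J'\|_{\mathrm{op}}\to0$ in probability. Apply Eq.~\eqref{eq:Stability} with $\bar{\bm x}$ the network driven by $J'$, whose residual is $\bm r=N^{-1/2}(J-J')\phi(\bar{\bm x})$. The theorem for $J'$ bounds $N^{-1}\sum_i\|\bar x_i\|_\infty^2$ in probability, so $\int_0^T|\bm r|\,\diff t\to0$ in probability. As in Sec.~\ref{sec:Convergence}, the two networks then have the same limit \eqref{eq:Limit}. \qed

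\end{document}
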